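# Sequential Sensing of Mismatched Gaussian Mixtures with Optimal Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the measurement power needed to recover a signal sequentially when its distribution, a Gaussian or a Gaussian mixture, is known only approximately. Song, Xie and Pokutta bounded the additional power for one Gaussian of rank $s$, provided the covariance error is at most $4^{-(s+1)}$ times the stopping threshold. For a mixture, their bound pays for every component. We show that their one-component bound holds with $1/12$ in place of $4^{-(s+1)}$, and that it extends to mixtures with exponentially many components in $s$. For $C$ components in $\mathbb R^n$, noise variance $\sigma^2$ and precision $\varepsilon$, we prove that the minimax power has order $(\sigma^2/\varepsilon^2)\min\{n^2,s^2+\Psi\}$. As $C$ grows, $\Psi$ passes from $Cs$ to $\sqrt{nsC}$ and then to $n\sqrt{s\ln(eC/n)}+n\ln(eC/n)$. The lower bound applies to all adaptive schemes, and the covariance error we tolerate has the largest possible order.

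## I. Introduction

In compressive imaging and in network monitoring, a sensor can often choose each measurement after seeing the earlier ones. A statistical model of the signal tells it where to spend its power. Such models are fitted to training data, so one would like to know how accurate they must be and how much power their inaccuracy costs.

Earlier work falls into three groups. (1) Fixed designs use $O(s+\ln C)$ random projections for a union of $C$ subspaces of dimension $s$ [5]. This takes power of order $n(s+\ln C)\sigma^2/\varepsilon^2$. Measurement counts are also known for Gaussian mixture models (GMM) at low noise [6] and for general mismatched priors [7]. (2) Adaptive designs and their limits have been studied for sparse signals [8], [9] and for structured supports [10]. (3) Information guided designs choose measurements from the signal distribution. They include the classify-then-reconstruct scheme of [11] and Info-Greedy Sensing [4].

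Song, Xie and Pokutta [1] analyzed Info-Greedy Sensing under model mismatch (see also [2], [3]). Let $\chi$ be the variance at which the algorithm stops, and let $P_{\rm ideal}$ be its power when it is given the true covariance $\Sigma$, of rank $s$. Their Theorem 3 states that

$$\|\widehat\Sigma-\Sigma\|\le\frac{\chi}{4^{s+1}}\quad\Longrightarrow\quad P_{\rm mismatch}<P_{\rm ideal}+\Big(\frac{20s}{51}+\frac{s'}{272}\Big)\frac{\sigma^2}{\chi},\tag{1}$$

where $s'$ counts the eigenvalues above $\chi$. For a GMM, the leading term of their Theorem 4 is the sum of the powers of all $C$ components.

In this paper we extend (1) to mixtures and find the optimal power in every range of $n$, $s$ and $C$. We prove three results.

1. A search over the classes nearly matches the error of the best class, for every signal (Theorem 1).
2. The additional power obeys a bound that contains (1), allows a constant relative mismatch, and replaces the sum over components by a maximum plus the cost of the search (Theorem 2).
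3. No adaptive scheme improves the order of the resulting worst-case power or of the tolerated mismatch (Theorem 3).

Removing $4^{s+1}$ for a single Gaussian is the easy part. The main work lies in the search and in the lower bound, which to our knowledge are new.

Several tools are borrowed. Ranking models by an unbiased risk estimate goes back to Mallows [12], and elimination with growing effort per round to [13], [14]. The comparison with a zero signal follows [8]. Truncated likelihood ratios were used against adaptive queries in [15]. We also use the method of mixtures [16] and the block decomposition of [17].

We write $[C]=\{1,\dots,C\}$ and $y^+=\max\{y,0\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or spectral norm and the Frobenius norm. The variable $Z_m$ is chi-squared with $m$ degrees of freedom, and $\chi^2_m(p)$ is its $p$-quantile. The constants $K,K_0,K_1,K_2$ are absolute. The relations $\lesssim$ and $\asymp$ hide constants that depend only on the confidence level $p$.

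## II. Info-Greedy Sensing with class search

A *scheme* observes $x\in\mathbb R^n$ through finitely many measurements

$$y_k=a_k^\top x+w_k,\qquad w_k\sim\mathcal N(0,\sigma^2)\ \text{independent},$$

and returns an estimate $\hat x$. Each $a_k$ may depend on earlier outcomes and on internal randomness. The scheme has *power* $P$ if $\sum_k\|a_k\|^2\le P$ always. The goal is $\|x-\hat x\|\le\varepsilon$ with probability at least $p\in(0,1)$.

The signal is drawn from $\sum_{c=1}^C\pi_c\mathcal N(\mu_c,\Sigma_c)$, where $\pi_c\ge0$, $\operatorname{rank}\Sigma_c\le s$ and $1\le s\le n$. We are given error bounds $\delta,\delta_\mu$, vectors $\hat\mu_c$ and symmetric matrices $\widehat\Sigma_c$ such that

$$\|\widehat\Sigma_c-\Sigma_c\|\le\delta,\qquad\|\hat\mu_c-\mu_c\|\le\delta_\mu,\qquad c\in[C].\tag{2}$$

Our algorithm does not use the weights, and we assume no separation between components. It has two parameters, a positive threshold $\theta\ge2\delta$ and an accuracy $\eta\in(0,1]$.

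### A. Gaussian signal

Given the true covariance and a threshold $\chi$, Info-Greedy Sensing measures along the eigenvectors and spends

$$P_{\rm ideal}(\Sigma)=\sigma^2\sum_{i:\lambda_i>\chi}\big(1/\chi-1/\lambda_i\big),$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$.

For class $c$ we apply it to $\Gamma_c=\widehat\Sigma_c+\delta I$, which satisfies $\Sigma_c\preceq\Gamma_c\preceq\Sigma_c+2\delta I$. Let $(\hat\lambda_i,u_i)$ be the eigenpairs of $\Gamma_c$ with $\hat\lambda_i>\theta$. By Weyl's inequality there are at most $s$ of them. Set

$$\omega_i=1-\theta/\hat\lambda_i,\qquad\beta_i=\sigma^2(1/\theta-1/\hat\lambda_i)+\beta_0,$$

with $\beta_0=0$ if $C=1$ and $\beta_0=\sigma^2/(\eta\varepsilon)^2$ otherwise. Measure with $a_i=\sqrt{\beta_i}u_i$ and return

$$\hat x_c=\hat\mu_c+\sum_i\omega_i\big(y_i/\sqrt{\beta_i}-u_i^\top\hat\mu_c\big)u_i.\tag{3}$$

For $\beta_0=0$ this is Algorithm 1 of [1], run on $\Gamma_c$ with threshold $\theta$.

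Put $W_c=\sum_i\omega_iu_iu_i^\top$, $B_c=I-W_c$ and $\Xi_c=\sigma^2\sum_i\omega_i^2\beta_i^{-1}u_iu_i^\top$. Then $x-\hat x_c$ equals $B_c(x-\hat\mu_c)$ plus independent $\mathcal N(0,\Xi_c)$ noise. For fixed $x$, the mean squared error of (3) is therefore

$$r_c(x)=\|B_c(x-\hat\mu_c)\|^2+\operatorname{tr}\Xi_c.$$

### B. GMM signals

The true class may be impossible to identify, so we look for any class with small $r_c(x)$. For two classes, write

$$f(x)=r_c(x)-r_{c'}(x)=x^\top Fx+2g^\top x+f_0,\qquad F=B_c^2-B_{c'}^2.\tag{4}$$

The coefficients $F,g,f_0$ are known.

To *scan* a subspace at power $t$ is to measure each vector of an orthonormal basis with power $t$. This yields the projection $\tilde x$ of $x+\sigma\xi/\sqrt t$ onto the subspace, with $\xi$ standard Gaussian. Let $\Lambda=\max\{1,\ln(eC/n)\}$.

**Algorithm 1** (Info-Greedy Sensing with class search).

1. If $C>n$, scan $\mathbb R^n$ at power $t=1200(\sqrt{s\Lambda}+\Lambda)\sigma^2/(\eta\varepsilon)^2$. Keep the $n$ classes with the smallest values of $r_c(\tilde x)-\sigma^2\operatorname{tr}(B_c^2)/t$.
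2. For $j=0,1,\dots$, while the number $C_j$ of surviving classes exceeds one:
   - Set $\eta_j=\eta/(60(j+1)^2)$ and $\kappa_j=\max\{1,\sqrt{sC_j/n}\}$.
   - Scan the span of the surviving $\hat\mu_c$ and the ranges of the surviving $W_c$, at power $t=\kappa_j\sigma^2/(\eta_j\varepsilon)^2$.
   - Pair the survivors. An unpaired class advances.
   - For each pair $(c,c')$, take one measurement $y$ in the direction of $q=F\tilde x+g$ (any direction if $q=0$), with power $\beta=(s/\kappa_j)\sigma^2/(\eta_j\varepsilon)^2$.
   - Compute $\hat f=\|q\|y/\sqrt\beta+g^\top\tilde x+f_0$. Discard $c$ if $\hat f>0$, and $c'$ otherwise.
3. For the remaining class $\hat c$, return $\hat x=\hat x_{\hat c}$ from (3).

When $C_j\ll n$ and $s$ is large, the scan in step 2 is too weak to decide a comparison. It only supplies a direction for each pair, and all pairs share its cost.

## III. Performance bounds

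We first bound the error and power of Algorithm 1, and then show that the bounds are optimal. Proofs are in Appendix B. Define $\Psi=0$ for $C=1$, and for $C\ge2$ let

$$\Psi=\begin{cases}Cs,&C\le n/s,\\ \sqrt{nsC},&n/s<C\le n,\\ n\sqrt{s\Lambda}+n\Lambda,&C>n.\end{cases}$$

### A. Gaussian and GMM signals with model mismatch

**Theorem 1 (Error after the search).** *Steps 1 and 2 of Algorithm 1 use power at most $K\eta^{-2}\Psi\sigma^2/\varepsilon^2$. For every fixed $x\in\mathbb R^n$,*

$$\mathbb E\|x-\hat x\|^2=\mathbb E\,r_{\hat c}(x)\le(1+\eta)\min_c r_c(x)+\eta\varepsilon^2.$$

Since this holds for every $x$, mismatch affects the error only through the benchmark $\min_c r_c(x)$. This leads to our main upper bound.

**Theorem 2 (Additional power for a mismatched mixture).** *Let $\zeta\in(0,1]$ and $0<\chi\le\varepsilon^2/\chi^2_{\min\{n,2s\}}(p)$. Suppose (2) holds with*

$$\delta\le\chi/4,\qquad\delta_\mu\le\zeta\varepsilon/10.$$

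*Run Algorithm 1 with $\theta=\chi/(1+\zeta)$ and a suitable $\eta$ depending only on $p$ and $\zeta$. Then $\|x-\hat x\|\le\varepsilon$ with probability at least $p$ under each component, and the total power satisfies*

$$P_{\rm mismatch}\le\max_cP_{\rm ideal}(\Sigma_c)+\Big(\zeta+\frac{2\delta}{\chi}\Big)\frac{s\sigma^2}{\chi}+K_{p,\zeta}\Psi\frac{\sigma^2}{\varepsilon^2},\tag{5}$$

*where $K_{p,\zeta}$ depends only on $p$ and $\zeta$.*

**Remark 1.** The threshold $\chi=\varepsilon^2/\chi_n^2(p)$ of [1] is admissible. With $\zeta=1/6$ and $\delta\le\chi/12$, the middle term of (5) is at most $s\sigma^2/(3\chi)$. For $C=1$ this proves (1) with $12$ in place of $4^{s+1}$. For $C\ge2$ and this threshold, the last term is $\lesssim(\sqrt{s\ln C}+\ln C)\sigma^2/\chi$. Hence

$$P_{\rm mismatch}<\max_cP_{\rm ideal}(\Sigma_c)+\frac{20s}{51}\frac{\sigma^2}{\chi}$$

whenever $\ln C\le c_ps$, for some $c_p>0$ depending only on $p$.

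**Remark 2.** The proof also gives $\mathbb E\|x-\hat x\|^2\lesssim\varepsilon^2$. Consider a component of rank exactly $s$, and measure entropy on its support as in [1]. The Gaussian maximum entropy inequality bounds the final conditional entropy by $\frac s2\ln(2\pi e\,\mathbb E\|x-\hat x\|^2/s)$. Unlike the bound of [1, Thm. 2], this does not grow with $\operatorname{tr}\Sigma_c$.

### B. Optimality among all adaptive schemes

Let $P^*$ be the infimum of the powers $P$ with the following property. For every list of estimates, some scheme of power $P$ reaches precision $\varepsilon$ with probability at least $p$ under every mixture of rank at most $s$ that satisfies (2).

**Theorem 3 (Minimax power).** *Let $1\le s\le n$, $C\ge1$ and $\delta_\mu\le\varepsilon/10$.*

*(a) If $\delta\le\varepsilon^2/(4\chi^2_{2s}(p))$, then*

$$P^*\asymp\frac{\sigma^2}{\varepsilon^2}\min\{n^2,\ s^2+\Psi\}.$$

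*The lower bound holds already for a zero-mean mixture that the scheme knows exactly.*

*(b) If $\delta\ge196\,\varepsilon^2/(p^2s)$, then $P^*\asymp n^2\sigma^2/\varepsilon^2$.*

**Remark 3.** Both thresholds on $\delta$ have order $\varepsilon^2/s$. Below the first, mismatch changes the worst-case power by at most a constant factor. Above the second, the worst-case power has the same order as measuring every coordinate with no model.

**Remark 4.** On an individual mixture, mismatch alone can force the cost of the search. Let $C=n\ge2s$ with $n$ large, and put $d=\lceil\log_2C\rceil$. Place the hard mixture of part (a) on $n-d$ coordinates. On the other $d$, let $\mu_c$ encode $c$ in signs of size $\varepsilon/(10\sqrt d)$, multiplied entrywise by a fixed sign vector, the key.

A scheme that knows the key reads $c$ and recovers $x$ with power $\lesssim(s^2+\ln^3n)\sigma^2/\varepsilon^2$. A scheme given only $\hat\mu_c=0$ must also succeed for a uniformly random key. The extra coordinates are then independent of the rest and can be simulated, so it needs power $\gtrsim n\sqrt s\,\sigma^2/\varepsilon^2$.

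## IV. Examples

The table evaluates the orders of the bounds, in units of $\sigma^2/\varepsilon^2$, for $s=\sqrt n$ and components with large nonzero eigenvalues. The bound of [1, Thm. 4] then has order $Csn$. Random projections within the span of the components use $\min\{n,Cs\}(s+\ln C)$.

| $C$ | [1, Thm. 4] | Random projections | Theorem 3 |
|---|---|---|---|
| $n^{1/4}$ | $n^{7/4}$ | $n^{5/4}$ | $n$ |
| $n^{3/4}$ | $n^{9/4}$ | $n^{3/2}$ | $n^{9/8}$ |
| $n$ | $n^{5/2}$ | $n^{3/2}$ | $n^{5/4}$ |
| $\exp(n^{1/4})$ | $n^{3/2}\exp(n^{1/4})$ | $n^{3/2}$ | $n^{11/8}$ |

## V. Conclusions and discussions

We have found the order of the power needed to sense a Gaussian mixture from an inaccurate model, and the order of the covariance error beyond which the model stops helping in the worst case. Algorithm 1 attains this power whenever it is below that of measuring every coordinate, and it runs in time polynomial in $n$ and $C$.

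The results concern power only, and the scans may use many weak measurements. We have not optimized the constants or their dependence on $p$. We leave open whether the optimal power can be attained with $O(s+\ln C)$ measurements.

## Appendix A. Backgrounds

Let $\psi(y)=\max\{\sqrt y,y\}$.

**Lemma 1 (Concentration and nets [18], [19]).**

*(a) (Bernstein.) Let $g_1,\dots,g_J$ be independent standard Gaussian vectors, and let $u_i,v_i$ be fixed vectors of norm at most one. With probability at least $1-2e^{-y}$,*

$$\frac1J\sum_i\big[(u_i^\top g_i)(v_i^\top g_i)-u_i^\top v_i\big]\le K\psi(y/J).$$

*(b) The least singular value of an $n\times s$ standard Gaussian matrix is at least $\sqrt n-\sqrt s-y$ with probability at least $1-e^{-y^2/2}$.*

*(c) The unit ball of a $d$-dimensional normed space contains a $1/4$-net of size at most $9^d$.*

**Lemma 2 (Khinchin–Kahane inequality [20]).** *For vectors $y_i$ in a Euclidean space and independent uniform signs $\xi_i$,*

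$$\Big(\sum_i\|y_i\|^2\Big)^{1/2}\le\sqrt2\;\mathbb E\Big\|\sum_i\xi_iy_i\Big\|.$$

## Appendix B. Proofs

By rescaling the measurement vectors, we take $\sigma=1$ throughout.

### A. Upper bounds

**Proof of Theorem 1.** Rescale so that $\varepsilon=1$. The equality in the theorem holds because step 3 uses fresh noise.

In (4), $F$ is the difference of the positive semi-definite contractions $I-B_{c'}^2$ and $I-B_c^2$, each of rank at most $s$. Also $Fx+g=B_c^2(x-\hat\mu_c)-B_{c'}^2(x-\hat\mu_{c'})$. Hence

$$\|F\|\le1,\qquad\|F\|_F^2\le2s,\qquad\|Fx+g\|^2\le2\big(r_c(x)+r_{c'}(x)\big).\tag{6}$$

The scanned subspace contains $g$ and the range of $F$, so we may compute as if $\tilde x=x+\xi/\sqrt t$. Let $r=\min_cr_c(x)$, attained at $c_0$. Let $R_j$ be the least value of $r_c(x)$ among the survivors at the start of round $j$.

*Step 1.* Suppose $C>n$, and put $d_c=r_c(x)-r$. The score of $c$ minus the score of $c_0$ is $d_c+e_c$, where

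$$e_c=\frac{2(Fx+g)^\top\xi}{\sqrt t}+\frac{\xi^\top F\xi-\operatorname{tr}F}{t}$$

and $F,g$ belong to the pair $(c,c_0)$. For a standard normal $z$ and $|a|\le1/4$,

$$\ln\mathbb Ee^{a(z^2-1)+bz}=-a-\tfrac12\ln(1-2a)+\frac{b^2}{2(1-2a)}\le2a^2+b^2.$$

Take $\lambda=12\Lambda/\eta\le t/100$. Diagonalizing $F$ and using (6) gives

$$\ln\mathbb Ee^{-\lambda e_c}\le\frac{4s\lambda^2}{t^2}+\frac{8\lambda^2(2r+d_c)}{t}\le H+\frac{\lambda d_c}2,\qquad H=\frac{4s\lambda^2}{t^2}+\frac{16\lambda^2r}{t}.$$

If $c_0$ is kept, then $R_0=r$. Otherwise each of the $n$ kept classes has $e_c\le-d_c$ and $d_c\ge R_0-r$. In both cases

$$e^{\lambda(R_0-r)/2}\le1+\frac1n\sum_ce^{-\lambda(e_c+d_c/2)}.$$

The right side has mean at most $(1+C/n)e^H\le e^{\Lambda+H}$. Jensen's inequality and the choice of $t$ give

$$\mathbb ER_0-r\le\frac{2\Lambda}\lambda+\frac{8s\lambda}{t^2}+\frac{32\lambda r}t\le\frac\eta3(r+1).\tag{7}$$

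If $C\le n$, then $R_0=r$.

*Step 2.* Condition on the past before round $j$. For each pair,

$$\hat f-f(x)=\frac{(Fx+g)^\top\xi}{\sqrt t}+\frac{\|q\|w}{\sqrt\beta},\qquad q=Fx+g+\frac{F\xi}{\sqrt t}.$$

Therefore

$$\mathbb E(\hat f-f(x))^2=\|Fx+g\|^2\Big(\frac1t+\frac1\beta\Big)+\frac{\|F\|_F^2}{t\beta}.$$

Since $C_j\le n$, we have $1\le\kappa_j\le\sqrt s$. Thus $t,\beta\ge\eta_j^{-2}$, and $t\beta=s\eta_j^{-4}$.

Suppose a best survivor meets a class of risk $R_j+d$ with $d>0$. In all other cases $R_{j+1}=R_j$. By (6), the mean squared error for this pair is at most $V=4\eta_j^2(2R_j+d)+2\eta_j^4$. The worse class wins only if $|\hat f-f(x)|\ge d$. By Chebyshev's inequality,

$$\mathbb E[R_{j+1}-R_j\mid\text{past}]\le\min\{d,V/d\}\le4\eta_j^2+\eta_j\sqrt{8R_j+2}\le6\eta_j(R_j+1).$$

Now $\sum_j6\eta_j\le\eta/6$. Together with (7), this gives

$$\mathbb Er_{\hat c}(x)+1\le e^{\eta/2}(r+1)\le(1+\eta)(r+1).$$

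*Power.* Step 1 costs at most $1200\eta^{-2}\Psi$. Round $j$ scans at most $\min\{n,2sC_j\}$ dimensions and has at most $C_j/2$ pairs. Its cost is at most $3\eta_j^{-2}\min\{sC_j,\sqrt{nsC_j}\}$. While $C_j\ge2$ we have $C_j\le2^{1-j}\min\{C,n\}$, so this cost is at most $3\eta_j^{-2}2^{(1-j)/2}\Psi$. The series $\sum_j(j+1)^42^{-j/2}$ converges, which proves the power bound. ∎

**Proof of Theorem 2.** Note that $\theta\ge\chi/2\ge2\delta$, as the algorithm requires.

*Power.* The function $\lambda\mapsto(1/\chi-1/\lambda)^+$, set to zero at $\lambda=0$, is nondecreasing and $\chi^{-2}$-Lipschitz. Weyl's inequality gives $\hat\lambda_i\le\lambda_i+2\delta$. Hence

$$\frac1\theta-\frac1{\hat\lambda_i}\le\Big(\frac1\chi-\frac1{\lambda_i}\Big)^++\frac\zeta\chi+\frac{2\delta}{\chi^2}.$$

Summing over at most $s$ directions gives the first two terms of (5). The search and the extra power $s\beta_0$ give the third, since $s\le\Psi$ when $C\ge2$.

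*Error of the true class.* Let $x\sim\mathcal N(\mu_c,\Sigma_c)$ and $m=\min\{n,2s\}$. For every class $c'$, define $\ell_{c'}=\|x-\hat x_{c'}\|^2$ using noise independent of the search.

The vector $x-\hat x_c$ is Gaussian. Its mean has norm at most $\delta_\mu$, and its covariance satisfies

$$B_c\Sigma_cB_c+\Xi_c\preceq B_c\Gamma_cB_c+\theta W_c\preceq\theta I.$$

The first inequality uses $\beta_i\ge\omega_i/\theta$. The second holds because the middle matrix is $\Gamma_c$ with its eigenvalues capped at $\theta$. The covariance has rank at most $m$, so the squared norm of the centered error is stochastically dominated by $\theta Z_m$. In particular,

$$\mathbb Er_c(x)\le m\theta+\delta_\mu^2\lesssim\varepsilon^2.$$

We have $(1+\zeta)(1-\zeta/5)^2\ge1+\zeta/5$. So the centered error has norm at most $(1-\zeta/5)\varepsilon$ with probability at least

$$p'=\inf_{l\ge1}\mathbb P\big\{Z_l\le(1+\zeta/5)\chi_l^2(p)\big\}.$$

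Every term in the infimum exceeds $p$, and the terms tend to one. Thus $p'>p$. Adding the mean, we obtain

$$\mathbb P\{\ell_c\le(1-\zeta/10)\varepsilon^2\}\ge p'.\tag{8}$$

This settles the case $C=1$.

*Error of the selected class.* For $C\ge2$ we have $\|\Xi_{c'}\|\le\eta^2\varepsilon^2$. Given $x$, the variance of $\ell_{c'}$ is then at most $4\eta^2\varepsilon^2r_{c'}$, and so

$$\mathbb E\big[\,|\ell_{c'}-r_{c'}|\bigm|x\big]\le\eta(r_{c'}+\varepsilon^2).$$

Together with Theorem 1, this yields

$$\mathbb E(\ell_{\hat c}-\ell_c)^+\le\mathbb E|\ell_{\hat c}-r_{\hat c}|+\mathbb E\big(r_{\hat c}-\min_{c'}r_{c'}\big)+\mathbb E|r_c-\ell_c|\le4\eta(\mathbb Er_c+\varepsilon^2)\lesssim\eta\varepsilon^2.$$

For $\eta$ small in terms of $p$ and $\zeta$, Markov's inequality gives $\mathbb P\{\ell_{\hat c}-\ell_c>\zeta\varepsilon^2/10\}\le p'-p$. Combining this with (8) completes the proof. ∎

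### B. A change of measure for adaptive schemes

Consider a scheme of power $T$, padded so that it spends exactly $T$. Replace each measurement $\sqrt\beta u$, where $\|u\|=1$, by an observation of

$$dY_\tau=u^\top x\,d\tau+dw_\tau$$

for a duration $\beta$, with $w$ a standard Brownian motion. The increment of $Y$ divided by $\sqrt\beta$ reproduces the measurement. Let $\mathcal F_\tau$ contain the observations up to time $\tau$ and the internal randomness.

The likelihood of $x$ at time $\tau$ is proportional to $\exp(\varphi_\tau^\top x-\frac12x^\top M_\tau x)$, where

$$M_\tau=\int_0^\tau uu^\top d\tau',\qquad\varphi_\tau=\int_0^\tau u\,dY.$$

Both processes are continuous. Moreover, $\operatorname{tr}M_\tau\le T$, and $\varphi_\tau$ lies in the range of $M_\tau$.

Let $\mathbb Q$ be the law under the reference prior $\mathcal N(0,I)$. Under $\mathbb Q$ the posterior is $\mathcal N(b_\tau,I-N_\tau)$, where

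$$b_\tau=(I+M_\tau)^{-1}\varphi_\tau,\qquad N_\tau=M_\tau(I+M_\tau)^{-1}.$$

In particular, $0\preceq N_\tau\preceq I$ and $\operatorname{tr}N_\tau\le T$.

We next compute the likelihood ratio $L$ of the observations under a prior $\mathcal N(0,I+\Delta)$ relative to $\mathbb Q$. Omit the time index, and write $\varphi=M^{1/2}y$ and $z=(I+M)^{-1/2}y$. Then $b=N^{1/2}z$. As a function of $x$, the likelihood is proportional to the $\mathcal N(M^{1/2}x,I)$ density at $y$. Integrating it against the two priors gives

$$2\ln L=z^\top\big[I-(I+E)^{-1}\big]z-\ln\det(I+E),\qquad E=N^{1/2}\Delta N^{1/2}.\tag{9}$$

For $\Delta=I$, the right side is at least $\|b\|^2/2-T$. Since $\mathbb E_{\mathbb Q}L=1$, we obtain the first of the bounds

$$\mathbb E_{\mathbb Q}e^{\|b_T\|^2/4}\le e^{T/2},\qquad\mathbb E_{\mathbb Q}\|b_T\|^2=\mathbb E_{\mathbb Q}\operatorname{tr}N_T\le T.\tag{10}$$

The second is the law of total variance.

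For nonnegative numbers $y_1,\dots,y_C$, let $\operatorname{top}_k(y_c)$ be the average of the $k$ largest. This functional is monotone, homogeneous and subadditive. If $\operatorname{top}_k(y_c)\le a$, then fewer than $k$ of the $y_c$ exceed $a$, and $\sum_c(y_c-a)^+\le ka$.

**Lemma 3 (Stopped likelihood ratios).** *Let $\mathbb P_1,\dots,\mathbb P_C$ be the laws under $C$ Gaussian priors, possibly degenerate, with likelihood ratios $L_c(\tau)$ relative to $\mathbb Q$. Let $h\ge1$, let $1\le k\le Ce^{1-2h}$ be an integer, and let $A_c\in\mathcal F_T$. Suppose there are continuous $\mathbb Q$-martingales $X_c$ and random variables $D_c$ such that, almost surely:*

*(i) $\ln L_c(\tau)\le X_c(\tau)+D_c$ for all $c$ and $\tau$, and fewer than $k$ of the $D_c$ exceed $h/2$;*

*(ii) $\operatorname{top}_k|X_c(T)|\le hS/4$, where $S=(\|b_T\|^2+T)/(3T+8h)$;*

*(iii) fewer than $k$ of the events $A_c$ occur.*

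*Then $C^{-1}\sum_c\mathbb P_c(A_c)\le10e^{-h}$.*

**Proof.** The process $L_c$ is continuous and starts at one. Stopping it when it reaches $e^h$ gives

$$\mathbb P_c(A_c)\le e^h\Big[\mathbb Q(A_c)+\mathbb Q\Big\{\sup_\tau L_c(\tau)\ge e^h\Big\}\Big].$$

The last event implies that $D_c>h/2$ or $\sup_\tau X_c(\tau)\ge h/2$. Apply Doob's inequality to the submartingale $(X_c-h/4)^+$, and then use (ii):

$$\frac1C\sum_c\mathbb Q\Big\{\sup_\tau X_c\ge\frac h2\Big\}\le\frac4{hC}\,\mathbb E_{\mathbb Q}\sum_c\Big(|X_c(T)|-\frac h4\Big)^+\le\frac kC\,\mathbb E_{\mathbb Q}S+\mathbb E_{\mathbb Q}(S-1)^+.$$

By (10) and the inequality $y^+\le4e^{y/4}$, we have $\mathbb E_{\mathbb Q}S\le1$ and $\mathbb E_{\mathbb Q}(S-1)^+\le e^{-2h}$. Using (i) and (iii), the average of $\mathbb P_c(A_c)$ is at most $e^h(3k/C+e^{-2h})\le10e^{-h}$. ∎

### C. Hard mixtures

The scheme knows the components and may adapt to them. We therefore need bounds that hold for all measurement directions at once.

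**Lemma 4 (Incoherent components).** *Let $n\ge16s$ and $\ln(2C)\le n/32$. There are matrices $G_1,\dots,G_C\in\mathbb R^{n\times s}$, with all singular values at least $\sqrt n/2$, such that $\Delta_c=G_cG_c^\top/s-I$ satisfies*

$$\operatorname{top}_k\|U^\top\Delta_cV\|\le K_0\|U\|\|V\|\,\psi\Big(\frac{m(1+n/k)+\ln(C/k)}s\Big)\tag{11}$$

*for all $m\ge1$, $k\in[C]$ and $U,V\in\mathbb R^{n\times m}$.*

**Proof.** Take independent standard Gaussian matrices. By Lemma 1(b), the singular value condition fails with probability at most $Ce^{-n/32}\le1/2$.

Fix $m$ and $k$. The left side of (11) is a seminorm in each of $U$ and $V$. Its maximum over the spectral unit ball is therefore at most twice its maximum over a $1/4$-net. Similarly, $\|U^\top\Delta_cV\|$ is at most twice the maximum of $y^\top U^\top\Delta_cVz$ over a $1/4$-net of the unit ball of $\mathbb R^m$. It thus suffices to bound the quantities

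$$\frac1k\sum_{c\in\mathcal S}(Uy_c)^\top\Delta_c(Vz_c),\qquad|\mathcal S|=k,$$

with $U,V,y_c,z_c$ in the nets.

Put $D=m(n+k)+k\ln(C/k)$. There are at most $(eC/k)^k9^{2nm+2mk}\le e^{6D}$ such quantities. Lemma 1(a), with $J=ks$ and $y=8D$, bounds all of them by $8K\psi(D/(ks))$, except with probability $2e^{-2D}\le2e^{-2(m+k)}$. These failure probabilities sum to less than $1/10$ over all $m,k\ge1$. ∎

**Lemma 5 (Many directions).** *There is a constant $K_1$ with the following property. If $2\le\Lambda\le n/K_1$, there are unit vectors $v_1,\dots,v_C$ such that, for $x=Rv_c$ with $c$ uniform and any fixed $R\ne0$, every scheme of power $P\le n\Lambda/(K_1R^2)$ satisfies*

$$\mathbb P\{\|\hat x-x\|\le\|x\|/2\}\le10e^{-\Lambda/2}.$$

**Proof.** For large $K_1$ we have $\ln(2C)\le\Lambda+\ln n\le n/32$. Apply Lemma 4 with $s=m=1$ and $k=n$, and set $v_c=G_c/\|G_c\|$. Since $(u^\top v_c)^2\le4(\|u\|^2+u^\top\Delta_cu)/n$, the Cauchy–Schwarz inequality gives

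$$\operatorname{top}_n|u^\top v_c|\le K_2\sqrt{\Lambda/n}\,\|u\|\qquad\text{for all }u.\tag{12}$$

Take $K_1\ge2(44K_2)^2$. By rescaling, we may assume that $R=\sqrt n/(44K_2)$ and that the power is $T=\Lambda/2$. We apply Lemma 3 to the point masses at $x_c=Rv_c$, with $h=T$ and $k=n=Ce^{1-2h}$.

Here $L_c$ is the ratio of the posterior density to the prior density under $\mathbb Q$, evaluated at $x_c$. Thus

$$\ln L_c=\tfrac12\ln\det(I+M)-\tfrac12(x_c-b)^\top(I+M)(x_c-b)+\tfrac12\|x_c\|^2\le T/2+x_c^\top b.$$

So (i) holds with $X_c=x_c^\top b$ and $D_c=h/2$. Condition (ii) follows from (12):

$$\operatorname{top}_n|x_c^\top b_T|\le\frac{\sqrt{2T}\,\|b_T\|}{44}\le\frac{\|b_T\|^2+T}{44}=\frac{hS}4.$$

Finally, let $A_c=\{\|\hat x-x_c\|\le R/2\}$. On this event $\hat x\ne0$ and $\hat x^\top v_c\ge\frac{\sqrt3}2\|\hat x\|$. Since $K_2\sqrt{\Lambda/n}<1/2$, (12) gives (iii). ∎

**Lemma 6 (Many subspaces).** *Let $\nu=\max\{1,n/C\}$. There are constants $\alpha\in(0,1)$ and $K_*$, depending only on $p$, with the following property. Suppose $n\ge K_*s$ and $s\ge K_*\nu\Lambda$. Let $x\sim\mathcal N(0,G_cG_c^\top/s)$, with $c$ uniform and $G_c$ from Lemma 4. Then every scheme of power $T=\alpha\sqrt{s\Lambda/\nu}$ satisfies*

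$$\mathbb P\{\|\hat x-x\|\le\|x\|/2\}\le p/4.$$

**Proof.** We choose $\alpha$ small and then $K_*\ge\alpha^{-2}$ large. The constants hidden in this proof depend on neither. For large $K_*$ the hypotheses of Lemma 4 hold, and $T\ge\Lambda\ge1$.

Set $h_0=\ln(40/p)$, $h=\max\{h_0,\Lambda/2\}$ and $k=\lceil Ce^{-2h}\rceil$. Since $Ce^{-\Lambda}=n/(e\nu)$, we have $Ce^{-2h}\ge e^{-2h_0}n/\nu\ge1$. Consequently,

$$k\le Ce^{1-2h},\qquad n/k\lesssim\nu,\qquad\ln(C/k)\le2h\asymp\Lambda.$$

Use (11) first with one column and then with $m=\lceil2T\rceil$ columns. This gives

$$\operatorname{top}_k|u^\top\Delta_cu|\lesssim\sqrt{\nu\Lambda/s}\,\|u\|^2=\alpha(\Lambda/T)\|u\|^2,\tag{13}$$

$$\operatorname{top}_k\|U^\top\Delta_cV\|\lesssim\sqrt{\nu T/s}\,\|U\|\|V\|=\alpha\sqrt{\Lambda/T}\,\|U\|\|V\|.\tag{14}$$

Let $E_c=N^{1/2}\Delta_cN^{1/2}$. Since $I-(I+E_c)^{-1}\preceq E_c$, formula (9) gives $\ln L_c\le X_c+D_c(M)$ at all times, where

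$$X_c=\tfrac12\big[b^\top\Delta_cb-\operatorname{tr}(N\Delta_c)\big],\qquad D_c(M)=\tfrac12\big[\operatorname{tr}E_c-\ln\det(I+E_c)\big].$$

The process $X_c$ is a martingale, because $2X_c(\tau)=\mathbb E_{\mathbb Q}[x^\top\Delta_cx-\operatorname{tr}\Delta_c\mid\mathcal F_\tau]$.

For any fixed matrix $A$ with $A^\top A=M$, the number $D_c(M)$ is the Kullback–Leibler divergence of $\mathcal N(0,I+A(I+\Delta_c)A^\top)$ from $\mathcal N(0,I+AA^\top)$. Appending rows to $A$ cannot decrease it. Hence $D_c(M_\tau)\le D_c:=D_c(M_T)$ on every path. We now verify the conditions of Lemma 3, with all matrices taken at time $T$.

*Condition (i).* Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $N$, with eigenvectors $u_i$. Group the columns $\sqrt{\gamma_i}u_i$ into consecutive blocks $U_1,U_2,\dots$ of $m$ columns, padding the last with zeros. Then $\|U_1\|\le1$ and $\|U_{j+1}\|^2\le\|U_j\|_F^2/m$, so

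$$\sum_j\|U_j\|^2\le1+T/m\le3/2.$$

The blocks have orthogonal ranges. For independent random signs, $U=\sum_j\xi_jU_j$ and $V=\sum_j\xi_j'U_j$ therefore have squared norm at most $3/2$. Two applications of Lemma 2 give

$$\|E_c\|_F=\Big(\sum_{i,j}\|U_i^\top\Delta_cU_j\|_F^2\Big)^{1/2}\le2\,\mathbb E_{\xi,\xi'}\|U^\top\Delta_cV\|_F\le2\sqrt m\,\mathbb E_{\xi,\xi'}\|U^\top\Delta_cV\|.$$

By (14),

$$\operatorname{top}_k\Big(\|E_c\|_F/\sqrt\Lambda+\|U_1^\top\Delta_cU_1\|\Big)\lesssim\alpha.$$

For small $\alpha$, fewer than $k$ classes violate

$$\|E_c\|_F^2\le\Lambda/4,\qquad\|U_1^\top\Delta_cU_1\|\le1/2.\tag{15}$$

Fix a class that satisfies (15). Write $E_c$ in the basis $(u_i)$, with blocks $E_{11},E_{12},E_{21},E_{22}$ split after $m$ coordinates. By (15), $I+E_{11}\succeq\frac12I$. Since $\Delta_c\succeq-I$ and $\gamma_{m+1}\le T/m\le1/2$, we also have

$$I+E_c\succeq I-N\succeq0\oplus\tfrac12I.$$

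Put $H=E_{21}(I+E_{11})^{-1}E_{12}\succeq0$, so that $\operatorname{tr}H\le2\|E_{12}\|_F^2$. By the last display, the Schur complement satisfies $I+E_{22}-H\succeq\frac12I$. Concavity of $\ln\det$ then gives

$$\begin{aligned}\ln\det(I+E_c)&=\ln\det(I+E_{11})+\ln\det(I+E_{22}-H)\\&\ge\ln\det(I+E_{11})+\ln\det(I+E_{22})-2\operatorname{tr}H.\end{aligned}$$

Using $y-\ln(1+y)\le y^2$ for $y\ge-1/2$, we conclude that

$$2D_c\le\|E_{11}\|_F^2+\|E_{22}\|_F^2+4\|E_{12}\|_F^2\le2\|E_c\|_F^2\le\Lambda/2\le h.$$

This proves (i).

*Condition (ii).* Apply (13) to $b_T$ and to each $\sqrt{\gamma_i}u_i$. This gives

$$\operatorname{top}_k|X_c(T)|\lesssim\alpha(\Lambda/T)(\|b_T\|^2+T)\lesssim\alpha hS,$$

where we used $h\asymp\Lambda\le T$. So (ii) holds for small $\alpha$.

*Condition (iii).* Let $A_c=\{\hat x\ne0,\ \hat x^\top\Delta_c\hat x\ge2\|\hat x\|^2\}$. By (13), fewer than $k$ of these events occur when $\alpha$ is small.

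Under $\mathbb P_c$, the signal is almost surely a nonzero vector in the range of $G_c$. If $\|\hat x-x\|\le\|x\|/2$, the projection of $\hat x$ onto this range has squared norm at least $\frac34\|\hat x\|^2$. Then

$$\hat x^\top(I+\Delta_c)\hat x\ge\frac{3n}{16s}\|\hat x\|^2\ge3\|\hat x\|^2,$$

so $A_c$ occurs. Lemma 3 bounds the probability by $10e^{-h}\le p/4$. ∎

### D. Minimax power

**Proof of Theorem 3.** *Upper bounds.* Measuring every coordinate with power $\chi_n^2(p)/\varepsilon^2$ gives $P^*\varepsilon^2\lesssim n^2$. In part (a), Theorem 2 with $\zeta=1$ and $\chi=\varepsilon^2/\chi_{2s}^2(p)$ gives $P^*\varepsilon^2\lesssim s^2+\Psi$, because $P_{\rm ideal}\le s/\chi\lesssim s^2/\varepsilon^2$.

*Two elementary lower bounds.* Let $x$ be centered Gaussian with covariance $\lambda I$ on an $s$-dimensional subspace. After any scheme of power $P$, the posterior is Gaussian, and its precision matrix has trace at most $s/\lambda+P$. Bound its density by the arithmetic–geometric mean inequality, and the volume of the unit ball by $(2\pi e/s)^{s/2}$. This gives

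$$\mathbb P\{\|x-\hat x\|\le\varepsilon\}\le\Big[\frac{e\varepsilon^2}s\Big(\frac1\lambda+\frac Ps\Big)\Big]^{s/2}.\tag{16}$$

Taking $\lambda$ large, we obtain

$$P^*\varepsilon^2\gtrsim s^2.\tag{17}$$

Let $\rho=14\varepsilon/p$. By (16) with $P=0$, every ball of radius $2\varepsilon$ has mass at most $p/4$ under $\mathcal N(0,\rho^2I_s/s)$. Together with Markov's inequality, this shows that $R_s=\rho\sqrt{Z_s/s}$ satisfies, for every $s\ge1$,

$$\mathbb P\{R_s<2\varepsilon\}\le p/4,\qquad\mathbb P\{R_s>2\rho/\sqrt p\}\le p/4.\tag{18}$$

Next take $l=\min\{C,\lfloor n/s\rfloor\}$ equally likely components of this form on orthogonal subspaces. Then $\mathbb Exx^\top\preceq\rho^2I/(sl)$. Compare the true joint law of $x$ and the observations with the law in which $x$ is drawn in the same way but the scheme measures the zero signal. Under the second law, the success probability is at most $p/4$. Its divergence from the true law is $\frac12\mathbb E\sum_k(a_k^\top x)^2\le\rho^2P/(2sl)$, with the expectation under the second law. Pinsker's inequality gives

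$$P^*\varepsilon^2\gtrsim sl\gtrsim\min\{Cs,n\}.\tag{19}$$

*Part (a).* Enlarge $K_*$ so that $10e^{-K_*/2}\le p/4$. If $n<2K_1K_*s$, then (17) suffices. If $Cs<K_*n$, then $\Psi\lesssim\min\{Cs,n\}$ and (19) suffices. Assume that neither holds. We first show that

$$P^*\varepsilon^2\gtrsim n\min\{\Lambda,n\}.\tag{20}$$

For $\Lambda<K_*$ this follows from (19). Otherwise, remove classes one at a time, if necessary, until the new value $\Lambda'$ is at most $n/K_1$. Then $\Lambda'\ge\min\{\Lambda,n/(2K_1)\}\ge K_*$.

Take equally likely components $\mathcal N(0,\rho^2v_cv_c^\top)$, with $v_c$ from Lemma 5. Here $x=Rv_c$, and $|R|$ is distributed as $R_1$. Condition on $R$. By (18) and Lemma 5, a scheme of power $P\le pn\Lambda'/(4K_1\rho^2)$ succeeds with probability at most $3p/4$. This proves (20).

If $s<K_*\Lambda$, then $\Psi\lesssim n\Lambda$, and (17) and (20) finish the proof. Otherwise $s\ge K_*\nu\Lambda$, because either $\nu=1$, or $\Lambda=1$ and $s\ge K_*n/C$.

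In this last case, multiply the signal of Lemma 6 by $2\rho/\sqrt n$. Its norm then stochastically dominates $R_s$. By (18) and Lemma 6, a scheme of power $\alpha n\sqrt{s\Lambda/\nu}/(4\rho^2)$ succeeds with probability at most $p/2$. Hence

$$P^*\varepsilon^2\gtrsim n\sqrt{s\Lambda/\nu}\ge\Psi/2.$$

Together with (17), this proves (a). All the mixtures used have zero means and may be revealed to the scheme.

*Part (b).* If $n<2K_1K_*$, then (17) suffices. Otherwise let all the estimates be zero. Since $\delta\ge\rho^2/s$, the scheme must succeed under $\mathcal N(0,\rho^2\Pi/s)$ for every orthogonal projection $\Pi$ of rank $s$. Averaging over a uniformly random $\Pi$, it must succeed for $x=R_sv$, where $v$ is uniform on the sphere and independent of $R_s$.

Choose an auxiliary family $(v_c)$ from Lemma 5 whose parameter $\Lambda'$ lies in $[n/(2K_1),n/K_1]$. We may write $v=Ov_c$, with $O$ a uniformly random orthogonal matrix and $c$ uniform. Condition on $R_s$ and $O$. Rotations preserve power, so (18) and Lemma 5 again bound the success probability by $3p/4$ whenever $P\le pn\Lambda'/(4K_1\rho^2)$. Therefore $P^*\varepsilon^2\gtrsim n^2$. ∎
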